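# Vision-based Tracking of Targets of Unknown Shape: the Canonical Bearing-Angle Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bearing-angle methods steer a camera relative to a target by treating the target as a sphere. This work removes that approximation. We define a bearing and an angle from the curvature centroid of the silhouette. For any compact nonplanar target, they determine the position of a camera of known attitude everywhere outside the target's convex hull. We then classify the continuous features, defined on all convex silhouettes, that are monotone in the position for every convex target. Up to scale, ours is the only one that commutes with rotations. Finally, we give a velocity-free control law for an acceleration-controlled vehicle that sees the whole silhouette. If the target translates with bounded acceleration and its hull has no vertices, the vehicle converges to any bearing-angle reference from every initial state outside the hull. It does so without collision, without a target model, and with an input that remains bounded.

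## I. INTRODUCTION

A multirotor that films a person or follows another vehicle usually has no geometric model of its target. Its camera supplies a silhouette, and the task is to see that silhouette in a chosen direction and at a chosen size. For a sphere, direction and size have an unambiguous meaning and form coordinates on the surrounding space. For a car or a head, the apparent size changes with the viewpoint, and the center of the silhouette is not the image of any fixed point.

In estimation, Ning et al. [1] showed that an angular size measurement removes the need for lateral observer motion, provided that the target is isotropic. Zhang, Ning and Zhao [2] identify isotropy as a limitation and replace it with a cuboid model, whose attitude and proportions come from a 3D detector. In control, Jacinto and Cunha [3] use the bearing-angle pair to track a sphere of unknown radius and constant acceleration. They prove convergence from a compact set of initial conditions, using derivatives of the features.

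A second line of work is image-based visual servoing, where convergence is known to depend on the choice of features [4]. Large domains of attraction are available for marked spheres [5] and point landmarks [6]. The interaction matrices of image moments are classically derived for planar objects or contours [7]. Hamel and Mahony [8] observed that the sum of the bearings of fixed landmarks has a positive definite translational interaction matrix, whatever the depths. This monotonicity allows control without depth estimation. A silhouette has no fixed landmarks, however, because its contour slides over the target as the camera moves.

The main contribution of this work is to determine all continuous silhouette features that are monotone for every convex target (Theorem 2). Exactly one of them, up to scale, commutes with rotations. On a sphere with bearing $b$ and angular radius $\theta$ it equals $\cos^2(\theta)\,b$, so it singles out an extension of the pair in [3] to other shapes. The extended pair is a global coordinate system outside the hull of any compact nonplanar target (Theorem 1). It yields a linear control law for targets of constant velocity (Theorem 3). It also yields a collision-free law for maneuvering targets, which needs no information about the shape when the hull has no vertices (Theorem 4). As in the stability theorem of [3], the input is the vehicle's acceleration and the target is assumed visible.

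Several ingredients are known. The potential in Theorem 1, and its convexity, appear in the study of random polytopes [9], [10]. The feature is a spherical form of the Steiner point. The classical characterizations of that point assume an additivity property [11], whereas here additivity has to be derived. The control laws adapt the multiplier argument of [12] and funnel control techniques [13]–[16].

Section II fixes notation, and Section III introduces the feature and states the problems. Section IV proves the classification. Section V develops the control laws, Section VI gives two examples, and Section VII concludes.

## II. PRELIMINARIES

A *convex body* $K\subset\mathbb R^3$ is a compact convex set with interior points. Its support function is $h_K(n):=\max_{k\in K}n^\top k$, and its exterior is $E_K:=\mathbb R^3\setminus K$. A *vertex* of $K$ is a boundary point whose outer unit normals form a set of positive area. Polytopes are assumed to be convex bodies. Sets converge in the Hausdorff distance $d_H$, and $x_+:=\max\{x,0\}$.

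Let $\mathcal D$ be the family of compact, spherically convex subsets of $\mathbb S^2$ that have interior points and lie in an open hemisphere. For $D\in\mathcal D$, the cone $\operatorname{pos}D:=\{tn:t\ge0,\ n\in D\}$ is closed and convex and contains no line. A vector $w$ is *positive on $D$* if $w^\top n>0$ for all $n\in D$. A *polygon* is a member of $\mathcal D$ that is a finite intersection of closed hemispheres. It depends continuously on the normals of these hemispheres.

The dual of $A\subset\mathbb S^2$ is
$$A^\vee:=\{n\in\mathbb S^2: n^\top s\ge0\ \text{ for all } s\in A\}.$$
Duality is a homeomorphism of $\mathcal D$ that commutes with rotations.

## III. PROBLEM STATEMENT

This section presents the motion model and the image feature. It then shows that the feature defines coordinates and formulates the two problems to be solved.

### A. System Modeling

Let $p_B$ and $p_T$ be the inertial positions of the vehicle and the target, and let $p:=p_T-p_B$. Following [3], the acceleration $u$ of the vehicle is regarded as the input, so that
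$$\dot p=v,\qquad \dot v=a_T-u, \tag{1}$$
where $a_T$ is the unknown acceleration of the target.

**Assumption 1.** The target is a compact set that is not contained in a plane. The vehicle knows its own attitude and measures the whole silhouette of the target.

Write the convex hull of the target as $p_T-K$, where $K$ is an unknown convex body. The vehicle is outside the hull exactly when $p\in E_K$. Unless stated otherwise, the target translates without rotating, so $K$ is constant. The body $K$ has no vertices if, for example, the target is a circular cylinder or is bounded by a $C^1$ surface.

### B. Target Image Features

The silhouette is the set of bearings of target points, expressed in the inertial frame. Its dual is
$$D_K(p):=\{n\in\mathbb S^2:\phi_p(n)\ge0\},\qquad \phi_p(n):=n^\top p-h_K(n), \tag{2}$$
which belongs to $\mathcal D$ for $p\in E_K$. It consists of the normals of the planes that separate the camera from the target.

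A convex silhouette and its dual determine each other. We therefore define a *feature* as a continuous map $F:\mathcal D\to\mathbb R^3$, and write $F_K(p):=F(D_K(p))$. A feature is *equivariant* if $F(RD)=RF(D)$ for every rotation $R$.

The feature studied here, with its bearing and angle, is
$$y(D):=\frac1\pi\int_D n\,dn,\qquad b:=\frac{y}{\|y\|},\qquad \theta:=\arccos\sqrt{\|y\|}. \tag{3}$$
Since $D$ lies in an open hemisphere and $\int_{\mathbb S^2}(n^\top e)_+\,dn=\pi$ for unit $e$, we have $0<\|y\|<1$. For a spherical target of angular radius $\theta$, the dual set is a cap of radius $\pi/2-\theta$ about the central bearing. Thus (3) returns exactly the pair of [3].

The feature is easy to compute. Suppose that the spherical convex hull of the silhouette has corners $s_i\in\mathbb S^2$ and exterior angles $\gamma_i$. The dual polygon has edges of length $\gamma_i$ with inward normals $s_i$. The identity $\int_Dn\,dn=\frac12\oint_{\partial D}n\times n'\,d\ell$, where $n'$ is the unit tangent, then gives
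$$y=\frac1{2\pi}\sum_i\gamma_i\,s_i. \tag{4}$$
So $y$ is the sum of the contour bearings weighted by curvature.

### C. Bearing and Angle Coordinates

Consider the potential
$$W_K(p):=\frac1\pi\int_{\mathbb S^2}\big(\phi_p(n)\big)_+\,dn,\qquad p\in\mathbb R^3.$$
It is convex because its integrand is convex in $p$. It equals twice the increase in mean width when $p$ is added to $K$; see [10].

**Theorem 1.** *The following hold for convex bodies.*

*(a) On $E_K$ we have $y_K=\nabla W_K$. For $p\in E_K$ and $p'\in E_{K'}$,*
$$\|y_{K'}(p')-y_K(p)\|\le 6\,\frac{\|p'-p\|+d_H(K,K')}{\operatorname{dist}(p,K)}. \tag{5}$$

*(b) Let $\mathcal Q$ be a compact set of pairs $(K,p)$ with $p\in E_K$. There is $c>0$ such that, for all $(K,p)\in\mathcal Q$ and $p'\in E_K$,*
$$(y_K(p')-y_K(p))^\top(p'-p)\ge c\min\{\|p'-p\|^2,\|p'-p\|\}. \tag{6}$$

*(c) The map $y_K$ is a homeomorphism of $E_K$ onto an open set $\Omega_K$, and $y_K^{-1}(\bar y)$ is jointly continuous in $(K,\bar y)$. If $K$ has inradius $r$ and diameter $d$, every pair $(b,\theta)$ with $0<\sin\theta<r/d$ is attained. If $K$ has no vertices, then $(b,\theta)$ is a homeomorphism of $E_K$ onto $\mathbb S^2\times(0,\pi/2)$.*

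*Proof.* (a) Let $\delta:=\operatorname{dist}(p,K)$, and choose a unit vector $n_0$ with $\phi_p(n_0)=\delta$. The function $\phi_p$ is concave and positively homogeneous on $\mathbb R^3$, so
$$\phi_p(x+tn_0)\ge\phi_p(x)+t\delta\qquad(t\ge0).$$
Every line parallel to $n_0$ therefore meets $\{|\phi_p|\le\varepsilon\}$ in a set of length at most $2\varepsilon/\delta$. The part of $\{|\phi_p|\le\varepsilon\}$ in the unit ball thus has volume at most $2\pi\varepsilon/\delta$. This part contains the solid cone over its intersection with the sphere, and hence
$$\operatorname{area}\{n\in\mathbb S^2:|\phi_p(n)|\le\varepsilon\}\le6\pi\varepsilon/\delta.$$
In particular $\{\phi_p=0\}$ is a null set, and differentiation under the integral gives $\nabla W_K=y_K$. For $\varepsilon=\|p'-p\|+d_H(K,K')$, the displayed set contains the symmetric difference of the two dual sets. This proves (5).

(b) Write $p'=p+\varepsilon e$ with $\|e\|=1$. Since $\phi_{p'}=\phi_p+\varepsilon n^\top e$, the left side of (6) equals $\varepsilon I(\varepsilon)/\pi$, where
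$$I(\varepsilon):=\int_{\{\phi_p\,(\phi_p+\varepsilon n^\top e)<0\}}|n^\top e|\,dn.$$
The function $I$ is nondecreasing. By compactness, it suffices to prove $I(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$, locally uniformly in $(K,p,e)$.

The boundary of a member of $\mathcal D$ is not contained in a great circle. We can thus choose a small cap, centered on $\partial D_K(p)$, on which $|n^\top e|>\gamma>0$. The function $\phi_p$ takes both signs in this cap. In a gnomonic chart of the cap, choose a closed rectangle with $\phi_p>0$ on one side and $\phi_p<0$ on the opposite side. These inequalities persist, with a uniform margin, for nearby $(K,p,e)$.

On each segment crossing the rectangle between those sides, $\phi_p$ is uniformly Lipschitz and, for small $\varepsilon$, takes every value in $(-\gamma\varepsilon,\gamma\varepsilon)$. So the part of the segment where $|\phi_p|<\gamma\varepsilon$ and $\phi_p$ has the sign opposite to $n^\top e$ has length at least a constant times $\varepsilon$. This part lies in the domain of integration. Fubini's theorem gives the bound.

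(c) For $\|\bar y\|<1$, the convex function $W_K(p)-\bar y^\top p$ is at least $(1-\|\bar y\|)\|p\|-4\max_{\mathbb S^2}|h_K|$, so it has a minimizer. A point $p\in E_K$ is a minimizer exactly when $y_K(p)=\bar y$. It is then the only minimizer, because the minimizers form a convex set and $y_K$ is injective by (6).

By joint continuity and the coercivity bound, the minimizers for nearby $(K,\bar y)$ lie near $p$, and hence outside the body. This proves that $\Omega_K$ is open and that the inverse is jointly continuous.

If $\bar y\notin\Omega_K$, there is a minimizer $p\in K$. Let $N:=\{n\in\mathbb S^2:\phi_p(n)=0\}$ be its set of outer normals. The one-sided derivative at $p$ in any unit direction $e$ is nonnegative, so
$$\bar y^\top e\le\frac1\pi\int_N(n^\top e)_+\,dn.$$
If $K$ has no vertices, this forces $\bar y=0$.

In general, let $k_0$ be the center of an inscribed ball of radius $r$. Then $n^\top(p-k_0)\ge r$ on $N$, so $N$ lies in a cap of radius $\arccos(r/d)$. The integral over such a cap is largest when the cap is centered at $e$. This gives $\|\bar y\|\le1-r^2/d^2$, which proves the remaining claim. ∎

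Inequality (6) is the silhouette counterpart of the property used in [8]. We call a feature $F$ *monotone* if
$$(F_K(p')-F_K(p))^\top(p'-p)\ge0 \tag{7}$$
for every polytope $K$ and every segment $[p,p']\subset E_K$. Where $F_K$ is differentiable, its Jacobian then has a positive semidefinite symmetric part.

**Problem 1.** Find all monotone features.

**Problem 2.** Given an attainable reference $y^*=\cos^2(\theta^*)\,b^*$, let $p^*:=y_K^{-1}(y^*)$. Design a feedback from $y$ alone that keeps $p$ in $E_K$, keeps $u$ bounded, and drives $(p,v)$ to $(p^*,0)$.

## IV. CLASSIFICATION OF MONOTONE FEATURES

A feature may depend on the whole silhouette in an arbitrary nonlinear way. This section shows that monotonicity forces it to be a first moment of the dual set.

**Theorem 2.** *A feature $F$ is monotone if and only if*
$$F(D)=F_0+\int_Dn\,d\nu(n), \tag{8}$$
*where $F_0\in\mathbb R^3$ and $\nu$ is a finite nonnegative Borel measure on $\mathbb S^2$ with $\nu(\partial D)=0$ for all $D\in\mathcal D$. The pair $(F_0,\nu)$ is unique, and (7) then holds for all convex bodies and all $p,p'\in E_K$. The monotone equivariant features are exactly the multiples $\lambda y$ with $\lambda\ge0$.*

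*Proof.* By (2), $n^\top(p'-p)$ is positive on $D_K(p')\setminus D_K(p)$ and negative on $D_K(p)\setminus D_K(p')$. Hence (8) implies (7) for all bodies and all pairs of points.

Conversely, let $F$ be monotone. We say that $\xi\in\mathbb R^3$ *cuts* a polygon $D$ if $n^\top\xi$ takes both signs on $D$. We write $D^\xi:=D\cap\{n^\top\xi\ge0\}$.

*Step 1: the effect of a cut.* We claim that, whenever $\xi$ cuts $D$,
$$F(D)-F(D^\xi)\in\operatorname{pos}D^{-\xi}. \tag{9}$$

Write $D=\{s_1,\dots,s_m\}^\vee$, and fix an index $j$ and a number $a>0$. For large $L$, consider a target with one near corner and all other corners far away:
$$K_L:=-\operatorname{conv}\big(\{s_j\}\cup\{Ls_i,\,2Ls_i:1\le i\le m\}\big).$$
Let $p=0$ and $p'=a\xi-s_j$. Then $D_{K_L}(0)=D$, while
$$D_{K_L}(p')=\{n: n^\top\xi\ge0,\ \ n^\top(s_i+p'/L)\ge0,\ \ n^\top(s_i+p'/(2L))\ge0\ \ \forall i\}$$
tends to $D^\xi$ as $L\to\infty$.

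A fixed interior point $n$ of $D^\xi$ satisfies $\phi_0(n)>0$ and $\phi_{p'}(n)>0$ for large $L$. Thus $[0,p']\subset E_{K_L}$. Passing to the limit in (7) gives
$$(F(D)-F(D^\xi))^\top(s_j-a\xi)\ge0.$$
Letting $a\to0$ and $a\to\infty$ shows that $F(D)-F(D^\xi)$ has a nonnegative inner product with every $s_j$ and with $-\xi$. This is (9).

A polygon contained in another is obtained from it by finitely many cuts. Therefore
$$F(D')-F(D)\in\operatorname{pos}D'\qquad\text{for polygons }D\subset D'. \tag{10}$$

*Step 2: a gradient identity.* On the open set of vectors that cut $D$, we claim that
$$\nabla_\xi\big(\xi^\top F(D^\xi)\big)=F(D^\xi). \tag{11}$$

For $\xi'$ near $\xi$, put
$$A:=F(D^{\xi'})-F(D^\xi\cap D^{\xi'}),\qquad B:=F(D^{\xi})-F(D^\xi\cap D^{\xi'}).$$
Each of these differences is either zero or of the form (9). Hence $\xi^\top A\le0\le\xi'^\top A$ and $\xi'^\top B\le0\le\xi^\top B$. It follows that
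$$|\xi^\top(A-B)|\le(\|A\|+\|B\|)\,\|\xi'-\xi\|.$$
By continuity, $A,B\to0$ as $\xi'\to\xi$. So
$$\xi'^\top F(D^{\xi'})-\xi^\top F(D^\xi)=(\xi'-\xi)^\top F(D^{\xi'})+o(\|\xi'-\xi\|),$$
which proves (11).

The identity $\nabla_\xi(\xi^\top f)=f$ therefore also holds for $f(\xi)=F(D^{-\xi})$, and it holds for constant $f$. By linearity we obtain the following principle.

> (P) Let $f(\xi)$ be a constant vector plus a linear combination of terms $F(D_i^{\pm\xi})$. If $\xi^\top f(\xi)=0$ on an open set of vectors that cut every $D_i$, then $f=0$ on that set.

*Step 3: disjoint cuts do not interact.* Suppose that $\xi$ and $\eta$ cut $D$ and that $D^{-\xi}\cap D^{-\eta}=\emptyset$. We claim that
$$\Delta:=F(D)-F(D^\xi)-F(D^\eta)+F(D^\xi\cap D^\eta)=0. \tag{12}$$

The image of $\operatorname{conv}D$ under $n\mapsto(n^\top\xi,n^\top\eta)$ is compact and convex, and it misses the closed negative quadrant. By separation, a nonnegative combination of $\xi$ and $\eta$ is positive on $D$. Both coefficients are nonzero, because both vectors cut $D$. After rescaling, we may assume that $w:=\xi+\eta$ is positive on $D$.

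The function $x(n):=n^\top\xi/n^\top w$ maps $D$ onto an interval $[x_0,x_1]$ with $x_0<0<1<x_1$. Within $D$, we have $D^\xi=\{x\ge0\}$ and $D^\eta=\{x\le1\}$. On the rectangle $[x_0,0]\times[1,x_1]$, define the continuous functions
$$G(s,t):=F(D\cap\{s\le x\le t\}),\qquad G_1:=\xi^\top G,\qquad G_2:=w^\top G.$$

Apply (11) to the cuts $\xi-sw$ and $tw-\xi$. In the interior of the rectangle, this gives
$$\partial_s(G_1-sG_2)=-G_2,\qquad \partial_t(G_1-tG_2)=-G_2.$$
In the sense of distributions, these equations read $\partial_sG_1=s\,\partial_sG_2$ and $\partial_tG_1=t\,\partial_tG_2$. Differentiating once more yields
$$\partial_s\partial_tG_1=s\,\partial_s\partial_tG_2=t\,\partial_s\partial_tG_2.$$
Since $t-s\ge1$, both mixed derivatives vanish.

Thus $G_1$ is a function of $s$ plus a function of $t$, and its alternating sum over the four corners is zero. That sum is $\xi^\top\Delta$. The hypotheses of this step are open in $\xi$, and $\xi$ cuts both $D$ and $D^\eta$. Principle (P) gives (12).

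*Step 4: additivity.* For $\xi$ cutting $D$, define
$$C(D,\xi):=F(D^\xi)+F(D^{-\xi})-F(D).$$
We show that $C$ is constant. Choose $w$ positive on $D$, and consider the strip
$$N_\varepsilon(D,\xi):=D\cap\{|n^\top\xi|\le\varepsilon\,n^\top w\}.$$
Identity (12) for the cuts $\varepsilon w\pm\xi$, together with continuity, gives
$$C(D,\xi)=\lim_{\varepsilon\downarrow0}F(N_\varepsilon(D,\xi)). \tag{13}$$

First let $D\subset D'$, and choose $w$ positive on $D'$. By (10) and (13), $C(D',\xi)-C(D,\xi)$ is a limit of vectors in $\operatorname{pos}N_\varepsilon(D',\xi)$. It is therefore orthogonal to $\xi$, for every $\xi$ that cuts $D$. By (P),
$$C(D',\xi)=C(D,\xi). \tag{14}$$

Next suppose that the great circles $\xi^\perp$ and $\eta^\perp$ share an interior point of $D$. Then $\eta$ cuts $N:=N_\varepsilon(D,\xi)$. By (14) and (13), $C(D,\eta)=C(N,\eta)$ is a limit of values of $F$ on polygons contained in $N$. Hence (10) gives $F(N)-C(D,\eta)\in\operatorname{pos}D$. Letting $\varepsilon\to0$, we obtain
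$$C(D,\xi)-C(D,\eta)\in\operatorname{pos}D.$$
The same holds with $\xi$ and $\eta$ exchanged. Since $\operatorname{pos}D$ contains no line, the two values are equal.

Given any two cuts of $D$, a third great circle meets both in the interior of $D$. So $C(D,\xi)$ does not depend on $\xi$. Any two polygons are joined by a chain of polygons with overlapping interiors, so (14) shows that $C$ is a constant $F_0$.

Put $M:=F-F_0$. Every polygon can be written as $D^{-\xi}$, where $D$ is obtained by moving one of its edges slightly outward. Using (9), we conclude that for all polygons and all cuts,
$$M(D)=M(D^\xi)+M(D^{-\xi}),\qquad M(D)\in\operatorname{pos}D. \tag{15}$$

*Step 5: the measure.* Partition the sphere by the three coordinate great circles. Refine the partition by further great circles, so that the largest cell diameter tends to zero. For the $j$th partition, let $\nu_j$ place the mass $\|M(Q)\|$ at the point $M(Q)/\|M(Q)\|\in Q$, for each cell $Q$ with $M(Q)\ne0$.

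By (15), $M$ is additive over the subdivision of any polygon by these circles. If $w$ is positive on a polygon, then $w^\top M$ is nonnegative and increasing on the polygons inside it. In each octant, a suitable $w=(\pm1,\pm1,\pm1)$ satisfies $\|M(Q)\|\le w^\top M(Q)$. The total masses of the $\nu_j$ are therefore bounded, and a subsequence converges weakly to a measure $\nu$.

Let $D\in\mathcal D$, and let $w$ be positive on $D$. Take polygons $P\subset\operatorname{int}D$ and $P'$ with $D\subset\operatorname{int}P'$ and $w$ positive on $P'$. Choose continuous cutoffs $\chi,\chi'$ with values in $[0,1]$, such that:

- $\chi=1$ near $P$, and $\chi$ is supported in $\operatorname{int}D$;
- $\chi'=1$ on $D$, and $\chi'$ is supported in $\operatorname{int}P'$.

For large $j$, we have $\chi=1$ on every cell that meets $P$, and every cell that meets the support of $\chi'$ lies in $P'$. Hence
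$$w^\top M(P)\le\int\chi\,w^\top n\,d\nu_j,\qquad \int\chi'\,w^\top n\,d\nu_j\le w^\top M(P').$$
In the limit,
$$w^\top M(P)\le\int_{\operatorname{int}D}w^\top n\,d\nu\le\int_Dw^\top n\,d\nu\le w^\top M(P').$$
Let $P,P'\to D$. Continuity gives $\nu(\partial D)=0$ and $w^\top M(D)=\int_Dw^\top n\,d\nu$. The admissible $w$ form an open set, so (8) follows.

*Step 6: uniqueness.* In any representation (8), $F_0=C(D,\xi)$. The values of $F-F_0$ on the cells above determine the vector measure $n\,d\nu$, whose total variation is $\nu$. If $F$ is equivariant, uniqueness makes $F_0$ and $\nu$ invariant under rotations. Then $F_0=0$ and $\nu$ is a multiple of area. The converse is immediate. ∎

The classification can be restated in terms of the proportional visual servo
$$\dot p=-\Lambda\,(F_K(p)-F_K(p^*)). \tag{16}$$

**Corollary 1.** *Let $F$ be an equivariant feature such that $F_K$ is locally Lipschitz for every polytope $K$. Then $p^*$ is asymptotically stable in (16) for every polytope $K$, every $p^*\in E_K$ and every $\Lambda=\Lambda^\top\succ0$ if and only if $F=\lambda y$ with $\lambda>0$.*

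*Proof.* If $F=\lambda y$ with $\lambda>0$, then $(p-p^*)^\top\Lambda^{-1}(p-p^*)$ is a strict Lyapunov function by (6). The zero feature does not give asymptotic stability.

Any other $F$ violates (7) for some polytope $K$, by Theorem 2. The Jacobian $J$ of $F_K$ exists almost everywhere. If its symmetric part were positive semidefinite almost everywhere, mollification would give (7). So there are a point of differentiability $p^*$ and a vector $e$ with $e^\top J(p^*)e<0$.

For $\Lambda=ee^\top+\varepsilon I$ with small $\varepsilon>0$, the matrix $-\Lambda J(p^*)$ has positive trace. It thus has an eigenvalue with positive real part, and $p^*$ is unstable by linearization. ∎

**Remark 1.** No nonzero equivariant feature that is always parallel to the centroid direction of the silhouette is monotone, however it encodes size. Indeed, that direction differs from $b$. For a small triangle with image corners $(0,0)$, $(\varepsilon,0)$ and $(0,\varepsilon)$, the centroid is at $\varepsilon(1/3,1/3)$ to first order, while (4) gives $\varepsilon(3/8,3/8)$.

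## V. CONTROL DESIGN METHODOLOGY

This section derives two control laws for (1). Both use only the signal $y(t)=y_K(p(t))$, and neither differentiates it.

### A. Targets with Constant Velocity

Let $a_T=0$, and consider the linear law
$$u=k_1(y-y^*)+k_2(y-\zeta),\qquad \dot\zeta=k_3(y-\zeta),\qquad\zeta(0)=y(0). \tag{17}$$
Its proportional term is $k_1$ times the gradient of
$$V_1(p):=W_K(p)-W_K(p^*)-y^{*\top}(p-p^*).$$
By the proof of Theorem 1(c), $V_1$ is coercive and is positive except at $p^*$.

To account for the filter, introduce for the analysis a scalar $\kappa$ with
$$\dot\kappa=k_3\big(y^\top p-W_K(p)-\kappa\big),\qquad\kappa(0)=y(0)^\top p(0)-W_K(p(0)).$$
The affine function $x\mapsto\zeta^\top x-\kappa$ is a weighted average of past tangent planes of $W_K$, so it lies below $W_K$. The gap $V_2:=W_K(p)-\zeta^\top p+\kappa$ is therefore nonnegative. It starts at zero and satisfies
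$$\dot V_2=(y-\zeta)^\top v-k_3V_2.$$
This is a time-domain form of the argument in [12]. For $V:=\frac12\|v\|^2+k_1V_1+k_2V_2$, we obtain
$$\dot V=-k_2k_3V_2\le0. \tag{18}$$

**Theorem 3.** *Let $K$ be any convex body, $y^*\in\Omega_K$, $a_T=0$ and $k_1,k_2,k_3>0$. Under (17), $\|u\|\le2(k_1+k_2)$, and every solution that stays bounded away from $K$ converges to $(p^*,0)$. In particular, this holds whenever*
$$\tfrac12\|v(0)\|^2+k_1V_1(p(0))<k_1\min_KV_1.$$

*Proof.* The input bound holds because $y$, $y^*$ and $\zeta$ lie in the unit ball. By (18), the state $(p,v,\zeta,\kappa)$ is bounded. The displayed inequality confines $p$ to a sublevel set of $V_1$ that is disjoint from $K$.

For a solution bounded away from $K$, LaSalle's principle gives $V_2=0$ on the limit set. There the affine minorant touches $W_K$ at $p$, so $\zeta=y$. Along a solution in the limit set, $\zeta$ is then constant, and so is $p$, because $y_K$ is injective. Hence $v=0$ and $u=0$, which gives $y=y^*$. ∎

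### B. Maneuvering Targets

To handle unknown acceleration and to pass around the target, we confine $y$ to a tube about a reference path. The structure of the law, with an input filter and two nested barriers, comes from [13]–[15]. We rescale the filter so that the tube can shrink to a point, as it does in [16].

Let $y_r(t)$ be a Lipschitz path with $y_r(0)=y(0)$ and $y_r(t)=y^*$ for $t\ge t_1$. Let $\sigma(t)>0$ be a $C^1$ function with $-\frac12\le\dot\sigma\le0$. Denote by $\mathcal N$ the closure of the union of the balls with center $y_r(t)$ and radius $\sigma(t)^2$. With $\alpha(x):=x/(1-\|x\|^2)$ and $k_1,k_2>0$, define the errors
$$\delta_1:=\frac{y-y_r}{\sigma^2},\qquad\delta_2:=z-k_1\alpha(\delta_1),$$
and the control law
$$u=-k_2\,\alpha(\delta_2),\qquad \sigma\dot z=u-(1+\dot\sigma)z,\qquad z(0)=0. \tag{19}$$

**Theorem 4.** *Let $a_T$ be measurable and bounded, and suppose that one of the following holds.*

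*(A) The body $K$ is constant and $\mathcal N\subset\Omega_K$.*

*(B) The body $K(t)$ is Lipschitz in $t$ and stays in a compact family $\mathcal K$ of convex bodies. Moreover, $\mathcal N\subset\Omega_K$ for all $K\in\mathcal K$, and $\inf\sigma>0$.*

*Then, for any initial velocity, the solution of (1) and (19) exists for all $t\ge0$. The vehicle stays bounded away from the hull of the target, $u$ is bounded, and $\|y-y_r\|<\sigma^2$. In case (A), $\|p-p^*\|=O(\sigma^2)$ and $\|v\|=O(\sigma)$.*

*If the bodies have no vertices, the condition on $\mathcal N$ can be met for every initial position outside the hull and every $(b^*,\theta^*)\in\mathbb S^2\times(0,\pi/2)$, using only $y(0)$ and $y^*$. For constant $K$, the choice $\sigma\to0$ then solves Problem 2.*

*Proof.* By (5), the closed loop is locally Lipschitz in the state on the open set where $p\notin K(t)$, $\|\delta_1\|<1$ and $\|\delta_2\|<1$. Both errors start at zero. Consider the maximal solution. All bounds below are uniform on its interval of existence.

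Since $y\in\mathcal N$, Theorem 1(c) confines $(K(t),p(t))$ to a compact set of pairs with $p\in E_K$. So $p$ is bounded and stays a positive distance from $K(t)$.

Put $\bar p=p^*$ in case (A) and $\bar p=0$ in case (B), and define
$$\tilde p:=\frac{p-\bar p}{\sigma^2},\qquad\tilde v:=\frac v\sigma,\qquad\rho:=\tilde v+z-\tilde p.$$
The signal $\tilde p$ is bounded. This is clear in case (B), and on $[0,t_1]$ in case (A). For $t\ge t_1$ in case (A), it follows from (6), the boundedness of $p$, and $\|y-y^*\|<\sigma^2$.

Direct differentiation gives
$$\sigma\dot\rho=-(1+\dot\sigma)\rho-(1-\dot\sigma)\tilde p+a_T.$$
Since $1+\dot\sigma\ge\frac12$, the signal $\rho$ is bounded. Therefore
$$\tilde v=-k_1\alpha(\delta_1)+\beta,\qquad\text{where }\beta:=\rho+\tilde p-\delta_2\text{ is bounded}. \tag{20}$$

The signal $y(t)$ is locally Lipschitz. Let $Y:=\dot y/\sigma$. Applying (5) and (6) to difference quotients gives, almost everywhere,
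$$\|Y\|\le c_1(\|\tilde v\|+1),\qquad Y^\top\tilde v\ge c\|\tilde v\|^2-c_1\|\tilde v\|.$$
The lower-order terms come from the variation of $K(t)$ and use $\inf\sigma>0$. They are absent in case (A). Combining these bounds with (20), we find
$$k_1\alpha(\delta_1)^\top Y=(\beta-\tilde v)^\top Y\le-c\|\tilde v\|^2+c_2(\|\tilde v\|+1).$$

Now $\|\tilde v\|=k_1\|\alpha(\delta_1)\|+O(1)$, and $\alpha(\delta_1)$ is a positive multiple of $\delta_1$. It follows that $\delta_1^\top Y\to-\infty$ uniformly as $\|\delta_1\|\to1$. In the equation
$$\sigma\dot\delta_1=Y-\dot y_r/\sigma-2\dot\sigma\,\delta_1,$$
the last two terms are bounded, because $\dot y_r=0$ after $t_1$. So $\|\delta_1\|$ decreases whenever it is close to one, and $\sup\|\delta_1\|<1$.

Consequently $z$, $\tilde v$, $Y$ and $\sigma\frac{d}{dt}\alpha(\delta_1)$ are bounded, and
$$\sigma\dot\delta_2=-k_2\alpha(\delta_2)+O(1).$$
The same reasoning gives $\sup\|\delta_2\|<1$, so $u$ is bounded. On bounded time intervals the state stays in a compact subset of its domain, so the solution is global. The rates in case (A) are the bounds on $\tilde p$ and $\tilde v$.

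Finally, for bodies without vertices, $\Omega_K$ is the punctured open unit ball. Take $y_r=\cos^2(\theta_r)\,b_r$, where $b_r$ follows a great circle from $b(0)$ to $b^*$ and $\theta_r$ moves linearly from $\theta(0)$ to $\theta^*$. Choose $\sigma(0)^2$ smaller than the distance from this path to $\{0\}\cup\mathbb S^2$. ∎

**Remark 2.** Case (B) includes a rigid target that tumbles with bounded angular velocity. For a target with vertices, Theorem 1(c) shows that any compact tube within $\{0<\sin\theta<r/d\}$ is admissible. The bound on $u$ depends on the target and on the initial state. The gains in (19) grow as $\sigma\to0$, so exact convergence relies on exact measurements.

**Remark 3.** If arbitrary vertices are allowed, no causal silhouette feedback can avoid collision for all targets and all initial states. To see this, start with a velocity aimed at the center of a static ball $K_0$, and let $p(t)$ be the resulting $C^1$ trajectory. For small $\tau$, the point $p(\tau)$ lies in $\operatorname{conv}(K_0\cup\{p(t)\})$ for every $t<\tau$. The body $\operatorname{conv}(K_0\cup\{p(\tau)\})$ therefore produces the same silhouettes before time $\tau$, and the vehicle hits its tip.

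## VI. ANALYTICAL EXAMPLES

### A. Instability with the Image Centroid

Theorem 3 gives stability for every shape, size and choice of positive gains. We show that this fails if $y$ is replaced by the centroid of the perspective image together with a smooth function of the image area.

At the goal, let the target have corners $Z_j(\cos\psi_j,\sin\psi_j,1)$ in the camera frame, where
$$\psi_j=0^\circ,\,30^\circ,\,120^\circ,\,150^\circ,\,240^\circ,\,270^\circ,\qquad Z_j=1,\,2,\,1,\,2,\,1,\,2.$$
The image is a hexagon of area $A$ with its centroid at the origin. By threefold symmetry, the lateral and axial linearizations decouple, and the lateral Jacobian $J$ is a multiple of a rotation.

Let $\omega$ interpolate the inverse depths $1/Z_j$ linearly along the edges, and let $m$ be the outer normal of the hexagon. Then $J=A^{-1}\oint\omega\,x\,m^\top d\ell$. The mean of $\|x\|^2$ on a chord of the unit circle that subtends an angle $\gamma$ is $(2+\cos\gamma)/3$. Integration by parts therefore gives
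$$J_{12}-J_{21}=\frac1{2A}\oint\|x\|^2\,d\omega=-\frac{\sqrt3}{8A}.$$
Thus $J$ has a nonreal eigenvalue $\mu$.

Now enlarge the scene by the factor $1/\varepsilon$. The linearization of (1) and (17) has the characteristic factor
$$s^2(s+k_3)+\varepsilon\mu\big((k_1+k_2)s+k_1k_3\big).$$
Two of its roots are $\pm\sqrt{-\varepsilon\mu k_1}+O(\varepsilon)$, and one of these has positive real part for small $\varepsilon$. For any fixed positive gains, a sufficiently large copy of this target makes the goal unstable.

### B. A Bounding-Box Feature

Consider a virtual camera of fixed attitude, with the target entirely in front of it. Let $\psi_\pm$ and $\vartheta_\pm$ be the arctangents of the horizontal and vertical coordinates of the edges of the tight bounding box. Taking $\nu$ to be arc length on the two great circles orthogonal to the image axes gives
$$\int_Dn\,d\nu=\sum_\pm\big(\sin\psi_\pm,\ \sin\vartheta_\pm,\ \cos\psi_\pm+\cos\vartheta_\pm\big)^\top.$$
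This expression is continuous on the silhouettes in front of the camera. By the first paragraph of the proof of Theorem 2, it satisfies (7) there for every target. So a two-dimensional box already provides monotonicity, if equivariance is not required.

## VII. CONCLUSION

The bearing-angle pair extends from spheres to all compact nonplanar targets, and monotonicity together with equivariance determines the extension. The resulting feature is the curvature centroid of the silhouette's convex hull. It is the gradient of a convex potential and gives global coordinates outside the hull of the target. For translating targets with bounded acceleration and no hull vertices, it permits collision-free tracking from every initial state outside the hull, without a shape model or velocity measurements.

The control results concern the acceleration-input model with a fully visible target. Attitude dynamics, a limited field of view and measurement noise are not treated. It also remains open to classify monotone features that are defined only on silhouettes within a narrow field of view.
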